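# Approximability of Leader Selection for the Friedkin-Johnsen Model on Signed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to raise the overall opinion in the Friedkin-Johnsen model on an undirected signed graph with unit weights, by fixing the expressed opinions of $k$ leaders at chosen values. Negative edges destroy the submodularity on which the unsigned theory rests. Suppose that all internal opinions lie in $[-\theta,\theta]$ for a fixed $\theta<1$, and let $\chi(\theta)=(3-\theta)/(1-\theta)$. We give a randomized algorithm that approximates the best possible gain within a factor $\chi(\theta)+1/(1+\theta)+\epsilon$, which is $4+\epsilon$ for a neutral population. It runs in time $m^{1+o(1)}$ on graphs with $m$ edges, for every $k$. Under the Small-Set Expansion Hypothesis, every factor below $\chi(\theta)$ is NP-hard. The bounds meet in two cases: on all such graphs if partial persuasion is allowed, and for ordinary leaders as the signed return probabilities of the random walk tend to zero. Without the hypothesis, we prove NP-hardness of a factor $\Omega(1/(1-\theta))$, and of $n^{1-\epsilon}$ when $\theta=1$.

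## I. Introduction

The Friedkin-Johnsen (FJ) model [2] gives every member of a social network a fixed internal opinion and an expressed opinion that responds to the neighbours. A basic question is how far a planner can move the sum of the expressed opinions by acting on $k$ members. Gionis, Terzi, and Tsaparas [3] considered turning these members into *leaders*, whose expressed opinions are held fixed. On unsigned graphs the resulting gain is monotone and submodular, so the greedy algorithm is within a factor $e/(e-1)$ of the optimum, whatever the internal opinions are.

Real networks also contain antagonism. Zhou, Sun, Xu, Li, and Zhang [1] studied the FJ model on signed graphs and showed how to change $k$ *internal* opinions near-optimally in nearly-linear time. That objective is linear, because the intervention does not alter how influence travels. They left other strategies for maximizing the overall opinion as future work.

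Leader selection is a central such strategy, and it is not linear. A leader intercepts the influence that would have passed through it, and on a signed graph this can undo a cancellation. For example, take two neutral nodes joined by a negative edge. One leader gains at most $1/2$, while two leaders gain $2$. Xu et al. [4] proposed a greedy heuristic for a related signed problem. We know of no published approximation guarantee.

In this paper we determine the best approximation factor up to an additive term of at most one, under a standard hypothesis. The answer depends on how extreme the population already is. Assume that all internal opinions lie in $[-\theta,\theta]$, and put
$$\chi(\theta)=\frac{3-\theta}{1-\theta}.$$
Graphs are undirected with unit weights, as in [1]. Our contributions are the following.

- For fixed $\theta<1$ and $\epsilon>0$, we obtain the factor $\chi(\theta)+\frac1{1+\theta}+\epsilon$ in time $m^{1+o(1)}$, for every $k$ (Theorem IV.3).
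- Under the Small-Set Expansion Hypothesis, every factor below $\chi(\theta)$ is NP-hard, even on structurally balanced graphs (Theorem V.1). For a neutral population the best factor thus lies between $3$ and $4$, against at most $1.582$ without negative edges.
- Under the same hypothesis, $\chi(\theta)$ is the exact threshold when the budget may be spent on partial persuasion. For ordinary leaders it is the limiting threshold as the parameter $\rho\in[1,2)$ of Section II, which measures returns of the random walk, tends to $1$.
- With no hypothesis, a factor $\Omega(1/(1-\theta))$ is NP-hard, and so is $n^{1-\epsilon}$ for $\theta=1$ (Theorem V.2). Some restriction on the internal opinions is therefore necessary.

For ordinary leaders on general graphs we do not close the additive gap $1/(1+\theta)$.

## II. Preliminaries

### A. Notations

We write $e_v$ for a standard basis vector, $\mathbf 1$ for the all-ones vector, and $X_{ST}$ for a submatrix. Inequalities and absolute values of vectors and matrices are entrywise. An algorithm has *factor* $c$ if it returns a solution of value at least $\mathrm{OPT}/c$.

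### B. Signed Graphs and Their Matrices

Let $\mathcal G$ be a connected simple signed graph with node set $V$, $n$ nodes, and $m$ edges. Its adjacency matrix $A$ is symmetric with entries in $\{0,\pm1\}$. Let $d_v$ be the degree of $v$, let $D_v=1+d_v$, and let $D$ be the vector of these numbers. With the signed Laplacian $L=B^\top B$, where $B$ is the signed incidence matrix, put
$$M=I+L=\operatorname{diag}(D)-A,\qquad \Omega=M^{-1}.$$
For $S\subseteq V$ and $F=V\setminus S$, let $\Omega^S$ be $M_{FF}^{-1}$ padded with zero rows and columns on $S$.

**Lemma II.1.**

(a) If $(Mz)_F=s_F$, then $\|z\|_\infty\le\max\{\|z_S\|_\infty,\|s\|_\infty\}$. In particular, $\sum_u|\Omega^S_{uv}|\le1$ for every $v$.

(b) $1/D_v\le\Omega^S_{vv}\le\Omega_{vv}$ for $v\in F$.

(c) $|\Omega_{uv}|\le\Omega_{vv}/2<1/D_v$ for $u\ne v$.

*Proof.* (a) If $|z|$ is largest at some $v\in F$, then $D_v|z_v|\le|s_v|+d_v|z_v|$. For the second claim, take $z=\Omega^Ss$ for a suitable sign vector $s$.

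(b) We have $\Omega^S_{vv}=\max\{2\varphi_v-\varphi^\top M\varphi:\varphi_S=0\}$. This cannot increase as $S$ grows, and it equals $1/D_v$ for $S=V\setminus\{v\}$.

(c) Let $u\neq v$ maximize $a=|\Omega_{uv}|$, and use $(M\Omega)_{uv}=0$. If $u$ is not adjacent to $v$, this gives $a=0$. Otherwise $D_ua\le(d_u-1)a+\Omega_{vv}$, so $a\le\Omega_{vv}/2$. Finally, $1=(M\Omega)_{vv}\ge(D_v-d_v/2)\Omega_{vv}$. ∎

Define
$$\rho=\max_vD_v\Omega_{vv}\in[1,2).$$
For the absorbing walk of [1] started at $v$, the number $D_v\Omega_{vv}$ is the expected number of visits to $v$, each counted with the sign of the walk. So $\rho$ is close to $1$ when walks rarely return.

### C. The FJ Model with Leaders

Let $s\in[-\theta,\theta]^V$ be the internal opinions, given with $O(\log n)$ bits each. Without intervention the equilibrium is $z^0=\Omega s\in[-\theta,\theta]^V$.

An *intervention* assigns to each node an intensity $\alpha_v\in[0,1]$ and a target $x_v\in[-1,1]$. Its equilibrium is the solution of
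$$z_v=\alpha_vx_v+(1-\alpha_v)\,\frac{s_v+\sum_wA_{vw}z_w}{D_v}.\tag{1}$$
The right side maps $[-1,1]^V$ to itself and contracts the maximum norm by a factor $1-1/n$, so the solution is unique. A node with $\alpha_v=1$ is a *leader*.

We call $y=z-z^0$ the *displacement*, $\mathbf 1^\top y$ the *gain*, and $b=My=Mz-s$ the *current*. Equation (1) is equivalent to
$$b_v=\alpha_v\Big(D_vx_v-s_v-\sum_wA_{vw}z_w\Big).\tag{2}$$
Hence $|b_v|\le2D_v\alpha_v$, and $x_vb_v\ge0$ whenever $x_v=\pm1$. Every displacement lies in the box
$$Y=\prod_v[-r_v^-,\,r_v^+],\qquad r_v^\pm=1\mp z^0_v\ge1-\theta.$$

For $S\subseteq V$, let $H_S=I-\Omega^SM$. The vector $H_Sy$ equals $y$ on $S$ and has zero current outside $S$. If $y\in Y$, then $H_Sy$ is the displacement caused by leaders on $S$ with targets $z^0+y$. In particular $H_Sy\in Y$.

The gain of this displacement is $(\mu^S)^\top y$, where $\mu^S=\mathbf 1-M\Omega^S\mathbf 1$ is supported on $S$. The best targets for a leader set $S$ are therefore $x_v=\operatorname{sign}\mu^S_v\in\{\pm1\}$, with ties broken arbitrarily. We write $g(S)$ for the resulting gain, which is nonnegative.

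## III. Leader Selection and Its Linear Relaxation

In this section we state the problems, prove an inequality satisfied by every leader set, and round the resulting linear program. Throughout Sections III and IV we assume $\theta<1$.

### A. Problem Statement

**Problem 1 (LeaderMax).** Given $\mathcal G$, $s$, and an integer $1\le k\le n$, maximize the gain over interventions with $\alpha\in\{0,1\}^V$ and $\sum_v\alpha_v\le k$. Equivalently, maximize $g(S)$ over $|S|\le k$.

**Problem 2 (PersuadeMax).** Solve the same problem with $\alpha\in[0,1]^V$.

On unsigned graphs all optimal targets equal $1$, and Problem 1 is the problem of [3]. Problem 2 allows partial persuasion, in the spirit of [6].

Both optima are at least $(1-\theta)/(2n)$. Indeed, some entry of $h=\Omega\mathbf 1$ has $|h_v|\ge1/(2n)$, and $\mu^{\{v\}}_v=h_v/\Omega_{vv}$.

Given positive weights $u_v^\pm$ and a budget $W$, we consider
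$$\max\{\mathbf 1^\top y:\ y\in Y,\ \operatorname{cost}(y)\le W\},\qquad \operatorname{cost}(y)=\sum_v\max\{u_v^+(My)_v,\,-u_v^-(My)_v\}.\tag{LP}$$
With $u_v^\pm=1/(D_vr_v^\pm)$ and $W=2k/(1-\theta)$, equation (2) shows that (LP) relaxes Problem 2. For Problem 1 the rounding will need the larger weights $\Omega_{vv}/r_v^\pm$. The next lemma shows that this change costs little.

### B. An Inequality for Leader Sets

Define
$$\kappa=\min\Big\{\frac{2\rho}{1-\theta},\ \frac2{1-\theta}+\frac1{1+\theta}\Big\}.$$

**Lemma III.1.** Let $b$ be the current of a leader set $S$ with targets $x\in\{\pm1\}^S$. Then
$$\sum_{v\in S}\frac{\Omega_{vv}|b_v|}{1-x_vz^0_v}\le\kappa|S|.$$

*Proof.* The bound $2\rho|S|/(1-\theta)$ follows from $|b_v|\le2D_v$. We prove the other bound.

Negating the opinions of a node and the signs of its edges leaves the sum unchanged. We may therefore assume $x=\mathbf 1$, so that $a_v:=\Omega_{vv}b_v\ge0$ for $v\in S$.

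*Step 1: eliminating the other nodes.* Let $F=V\setminus S$, $\bar A=|A|$, and $\bar M=\operatorname{diag}(D)-\bar A$. Put
$$C=A_{SF}M_{FF}^{-1}A_{FS},\qquad\bar C=\bar A_{SF}\bar M_{FF}^{-1}\bar A_{FS}.$$
The Neumann series gives $|M_{FF}^{-1}|\le\bar M_{FF}^{-1}$, so $|C|\le\bar C$. Hence there are symmetric nonnegative matrices $P,Q$ with
$$P-Q=A_{SS}+C,\qquad P+Q=\bar A_{SS}+\bar C.$$
They collect the positive and the negative walks between leaders. The Schur complement of $M$ onto $S$ is $K=\operatorname{diag}(D_S)-P+Q$, and $K^{-1}=\Omega_{SS}$.

Suppose that $t\in[-1,1]^V$ and $(Mw)_F=t_F$. Substituting for $w_F$ gives
$$(Mw-t)_S=Kw_S-\sigma,\qquad|\sigma|\le D_S-(P+Q)\mathbf 1,\tag{3}$$
where $\sigma=t_S+A_{SF}M_{FF}^{-1}t_F$. To see the bound, note that $|\sigma|\le\mathbf 1+\bar A_{SF}\bar M_{FF}^{-1}\mathbf 1$. The same substitution in $\bar M\mathbf 1=\mathbf 1$ shows that this vector equals $D_S-(P+Q)\mathbf 1$.

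Taking $w=z$ and $t=s$ in (3) gives $b_S\le2(D_S-P\mathbf 1)$. The diagonal of $K\Omega_{SS}=I$ reads
$$D_v\Omega_{vv}-\sum_{u\in S}P_{vu}\Omega_{uv}+\sum_{u\in S}Q_{vu}\Omega_{uv}=1.$$
Since $\Omega_{uv}\le\Omega_{vv}$, we obtain
$$a_v\le2-2\sum_{u\in S}Q_{vu}\Omega_{uv}.\tag{4}$$

*Step 2: an unweighted bound.* By the definition of $Q$,
$$-2\operatorname{tr}(Q\Omega_{SS})=\operatorname{tr}\big((A-\bar A)_{SS}\Omega_{SS}\big)+\operatorname{tr}(C\Omega_{SS})-\operatorname{tr}(\bar C\Omega_{SS}).$$
We bound the three terms in turn.

- The entries of $A-\bar A$ are $0$ or $-2$, and $\Omega_{SS}$ is positive semidefinite. So the first term is at most $\sum_{u,v\in S}(|\Omega_{uv}|-\Omega_{uv})\le\sum_{u,v\in S}|\Omega_{uv}|$.
- From $(M\Omega)_{FS}=0$ we get $C\Omega_{SS}=A_{SF}\Omega_{FS}$. So the second term is at most $\sum_{u\in F,\,v\in S}|\Omega_{uv}|$.
- Both $\bar C$ and $\Omega_{SS}$ are positive semidefinite, so $\operatorname{tr}(\bar C\Omega_{SS})\ge0$.

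By Lemma II.1(a) the total is at most $|S|$. Summing (4) now gives
$$\sum_{v\in S}a_v\le3|S|.\tag{5}$$
This proves the lemma for $\theta=0$.

*Step 3: a weighted bound.* For $\theta>0$, let $\zeta=z^0/\theta\in[-1,1]^V$. Taking $w=\zeta$ and $t=s/\theta$ in (3) gives $K\zeta_S\le D_S-(P+Q)\mathbf 1$. For $u\in S$ this rearranges to
$$\sum_{v\in S}Q_{uv}(1+\zeta_v)\le D_u(1-\zeta_u)-\sum_{v\in S}P_{uv}(1-\zeta_v)\le D_u(1-\zeta_u).$$
By Lemma II.1, $-\Omega_{uv}\le1/D_u$ for all $u,v$. Multiplying (4) by $1+\zeta_v$ and summing yields
$$\sum_{v\in S}(1+\zeta_v)a_v\le2\sum_{v\in S}(1+\zeta_v)+2\sum_{u\in S}(1-\zeta_u)=4|S|.\tag{6}$$

*Step 4: combining the bounds.* By convexity,
$$\frac1{1-\theta\zeta_v}\le\frac1{1+\theta}+\frac{1+\zeta_v}2\Big(\frac1{1-\theta}-\frac1{1+\theta}\Big).$$
Multiply by $a_v$, sum over $S$, and apply (5) and (6). The result is at most $\big(\frac2{1-\theta}+\frac1{1+\theta}\big)|S|$. ∎

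Thus (LP) with $u_v^\pm=\Omega_{vv}/r_v^\pm$ and $W=\kappa k$ relaxes Problem 1.

### C. Rounding

Put $\lambda=k/(k+W)$.

**Lemma III.2.** Suppose that $u_v^\pm\ge\Omega_{vv}/r_v^\pm$, and let $y\neq0$ be feasible for (LP). Let $p_v$ be the share of node $v$ in $\operatorname{cost}(y)$. Draw $v_1,\dots,v_k$ independently from $p$, and let $S$ be the set of drawn nodes. Then $\mathbb E\,g(S)\ge\lambda\mathbf 1^\top y$.

*Proof.* Let $b=My$ and $S_i=\{v_j:j\ne i\}$. Define
$$y'=\lambda\Big(H_{S_1}y+\sum_{i=1}^k\frac{b_{v_i}}{kp_{v_i}}\,\Omega^{S_i}e_{v_i}\Big).$$
Every term has zero current outside $S$.

Fix $v\in S$. The $i$-th summand vanishes on $S_i$, so it can be nonzero at $v$ only if $v$ was drawn at step $i$ and at no other step. Hence at most one summand is nonzero at $v$. That summand has the sign $\pm$ of $b_v$. By Lemma II.1(b), its absolute value is at most
$$\frac{|b_v|\Omega_{vv}}{kp_v}\le\frac Wk\,r_v^\pm.$$
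Since $H_{S_1}y\in Y$ and $\lambda(1+W/k)=1$, we get $y'_v\in[-r_v^-,r_v^+]$. So $y'$ is the displacement caused by leaders on $S$ with admissible targets, and $g(S)\ge\mathbf 1^\top y'$.

Each $v_i$ is independent of $S_i$, and all the sets $S_i$ have the same distribution. The sum over $i$ therefore has expectation $\mathbb E\,\Omega^{S_1}b$. As $H_{S_1}y+\Omega^{S_1}b=y$, we conclude that $\mathbb E\,y'=\lambda y$. ∎

**Lemma III.3.** Suppose that $u_v^\pm\ge1/(D_vr_v^\pm)$, and let $y$ be feasible for (LP). Then $\lambda y$ is the displacement of a feasible solution of Problem 2.

*Proof.* Let $z=z^0+\lambda y$, $b=\lambda My$, and $x_v=\operatorname{sign}b_v$. Equation (2) holds with
$$\alpha_v=\frac{|b_v|}{D_v(1-x_vz_v)+|b_v|}\in[0,1].$$
For $x_v=\pm1$ we have $1-x_vz_v\ge(1-\lambda)r_v^\pm$. Hence $\sum_v\alpha_v\le\frac\lambda{1-\lambda}\operatorname{cost}(y)\le k$. ∎

## IV. Fast Algorithm for Leader Selection

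The results above already give polynomial-time algorithms. We now avoid general linear programming by reducing (LP) to a sequence of convex flow problems.

### A. Solving the Relaxation

**Lemma IV.1** ([7]; special case of the convex flow theorem of [8]). Fix a constant $c$, and suppose that all input numbers are polynomially bounded. The following hold with high probability.

(a) A symmetric diagonally dominant system with $m$ nonzero entries and smallest eigenvalue at least $1$ can be solved to additive error $m^{-c}$ in time $m\log^{O(1)}m$.

(b) Consider a network with $m$ edges and prescribed node supplies, in which each edge has cost $f^2/2$ or $\max\{af,-a'f\}$ with $a,a'\ge0$, as a function of its flow $f$. A feasible flow with cost within $m^{-c}$ of the minimum can be found in time $m^{1+o(1)}$.

**Lemma IV.2.** Fix $\theta<1$ and a constant $c$. Suppose that $W$, the weights $u_v^\pm$, and their reciprocals are polynomially bounded. With high probability, a feasible solution of (LP) within $n^{-c}$ of the optimum can be found in time $m^{1+o(1)}$.

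*Proof.* Let $\xi$ be a sufficiently small inverse polynomial in $n$. For a price $\pi\ge0$, put $\Lambda_\pi(y)=\mathbf 1^\top y-\pi\operatorname{cost}(y)$.

*Step 1: maximizing $\Lambda_\pi$ over $Y$.* Let $h$ solve the obstacle problem
$$\min\ \tfrac12h^\top Mh-\mathbf 1^\top h\quad\text{subject to}\quad-\pi u^-\le h\le\pi u^+,\tag{7}$$
and put $\mu=\mathbf 1-Mh$. Optimality gives
$$\mu_v>0\ \Rightarrow\ h_v=\pi u_v^+,\qquad\mu_v<0\ \Rightarrow\ h_v=-\pi u_v^-.\tag{8}$$
For every $y$ we have $\mathbf 1^\top y=\mu^\top y+h^\top My$ and $h^\top My\le\pi\operatorname{cost}(y)$. Thus $\Lambda_\pi(y)\le\mu^\top y$.

Suppose that $\|\tilde\mu-\mu\|_\infty\le\xi$. Make every node with $|\tilde\mu_v|>\xi$ a leader with target $\operatorname{sign}\tilde\mu_v=\operatorname{sign}\mu_v$, and let $y_\pi$ be the displacement. The current at a leader is zero or has the sign of its target. By (8), therefore, $\Lambda_\pi(y_\pi)=\mu^\top y_\pi$.

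At each leader, $y_\pi$ maximizes $\mu_vy_v$ over $Y$. At every other node, $|\mu_v|\le2\xi$. Hence
$$\Lambda_\pi(y_\pi)\ge\max_{y\in Y}\Lambda_\pi(y)-4n\xi.\tag{9}$$

*Step 2: computing $\tilde\mu$.* Form the unsigned double cover [9], [1], with nodes $v^+$ and $v^-$ for each $v$. A positive edge $uv$ gives the edges $u^+v^+$ and $u^-v^-$. A negative edge gives $u^+v^-$ and $u^-v^+$. Give these edges cost $f^2/2$, and give $v^\pm$ supply $\pm1$.

Add a root with supply $0$ and two edges from each $v^\pm$ to the root. The first has cost $f^2/2$. The second has cost $\pi\max\{u_v^\pm f,-u_v^\mp f\}$.

Assign potential $\pm h_v$ to $v^\pm$ and potential $0$ to the root. Send the potential difference along each quadratic edge, and send $\pm\mu_v$ along the second root edge of $v^\pm$. This flow meets the supplies because $Mh+\mu=\mathbf 1$. By (7) and (8), the potential difference across each edge is a subgradient of its cost. So the flow is optimal.

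Moreover, the cost of any feasible flow exceeds the optimum by at least half its squared distance from this flow on the quadratic edges. Lemma IV.1(b) therefore yields $h$, and hence $\mu$, to any inverse polynomial accuracy. One linear solve then gives $y_\pi$.

*Step 3: finding the price.* For $\pi=0$ we have $y_0=r^+$. If $\operatorname{cost}(y_0)\le W$, this vector is optimal. For $\pi=\max_{v,\pm}1/u_v^\pm$ we have $h=\Omega\mathbf 1$ and $y_\pi=0$.

Otherwise, bisection with $O(\log n)$ steps finds prices $\pi<\pi'\le\pi+\xi$ with $\operatorname{cost}(y_\pi)>W\ge\operatorname{cost}(y_{\pi'})$. Take the convex combination of the two vectors whose weights make the average of the two costs equal to $W$. It is feasible, since the cost is convex.

Let $Z$ be the optimum of (LP). By (9),
$$\mathbf 1^\top y_\pi\ge Z+\pi(\operatorname{cost}(y_\pi)-W)-4n\xi,$$
and likewise for $\pi'$. So the combination has value at least $Z-\xi W-4n\xi$.

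The linear solves perturb these vectors and their costs by an arbitrarily small inverse polynomial. Since $r_v^\pm\ge1-\theta$, scaling the result by $1-\xi$ restores exact feasibility and loses at most $2n\xi$. ∎

### B. The Algorithm

**Algorithm 1: ApproxLeader$(\mathcal G,s,k,\epsilon)$**

1. Compute weights with $\Omega_{vv}/r_v^\pm\le u_v^\pm\le(1+\epsilon)\Omega_{vv}/r_v^\pm$, and a budget with $(1+\epsilon)\kappa k\le W\le(1+\epsilon)^2\kappa k$.
2. Solve (LP) by Lemma IV.2.
3. Draw $S$ as in Lemma III.2, and compute $\mu^S$ by one linear solve.
4. Repeat line 3 independently $O(\kappa\epsilon^{-1}\log n)$ times. Return the best set $S$, with targets $\operatorname{sign}\mu^S_v$.

**Theorem IV.3.** Fix $\theta\in[0,1)$ and $\epsilon>0$, and suppose that $\|s\|_\infty\le\theta$. For every $k$, in time $m^{1+o(1)}$ and with high probability:

(a) LeaderMax can be approximated within the factor
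$$\chi(\theta)+\min\Big\{\frac1{1+\theta},\ \frac{2(\rho-1)}{1-\theta}\Big\}+\epsilon;$$

(b) PersuadeMax can be approximated within the factor $\chi(\theta)+\epsilon$.

*Proof.* (a) One linear solve approximates $z^0$. Since $\Omega_{vv}=\|\Omega e_v\|_2^2+\|B\Omega e_v\|_2^2$, the random projection method of [10] approximates all $\Omega_{vv}$, and hence $\rho$, with $O(\epsilon^{-2}\log n)$ solves. This implements line 1. The time bound then follows from Lemmas IV.1 and IV.2.

By Lemma III.1, the displacement of an optimal leader set is feasible for (LP). Since $\mathrm{OPT}\ge(1-\theta)/(2n)$, inverse polynomial errors are negligible. Lemma III.2 gives
$$\mathbb E\,g(S)\ge(1-O(\epsilon))\,\mathrm{OPT}/(1+\kappa).$$
As $0\le g(S)\le\mathrm{OPT}$, each trial reaches a $1-\epsilon$ fraction of this bound with probability $\Omega(\epsilon/\kappa)$. So line 4 succeeds with high probability. Finally, $1+2/(1-\theta)=\chi(\theta)$, and we rescale $\epsilon$.

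(b) Use weights between $1/(D_vr_v^\pm)$ and $(1+\epsilon)/(D_vr_v^\pm)$, with $W=2(1+\epsilon)k/(1-\theta)$. Apply Lemmas IV.2 and III.3, rounding the intensities down to inverse polynomial accuracy. By the contraction property of (1), an error $\xi$ in the intensities moves each opinion by at most $2n\xi$. ∎

## V. Hardness of Approximation

In this section we show that $\chi(\theta)$ cannot be improved under the Small-Set Expansion Hypothesis. We then show that its order of growth is already forced by NP-hardness. We take $\theta$ to be rational. In both constructions every negative edge is pendant, so the graphs are structurally balanced.

### A. The Threshold

For vertex sets $X,X'$ of a graph, let $e(X,X')$ be the number of ordered adjacent pairs in $X\times X'$.

**Small-Set Expansion Hypothesis [5].** For every $\eta>0$ there is $\delta>0$ such that, given a simple $\Delta$-regular graph $\Gamma$ on $N$ vertices, it is NP-hard to distinguish the following cases.

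- *Yes:* some set $X$ of $\delta N$ vertices has $e(X,X)\ge(1-\eta)\Delta\delta N$.
- *No:* every set $X$ of $\delta N$ vertices has $e(X,X)\le\eta\Delta\delta N$.

**Theorem V.1.** Assume the Small-Set Expansion Hypothesis, and fix $\theta\in[0,1)$ and $\epsilon_0>0$. For instances with $\|s\|_\infty\le\theta$, it is NP-hard to approximate LeaderMax or PersuadeMax within $\chi(\theta)-\epsilon_0$. This holds even on structurally balanced graphs with $\rho\le1+\epsilon_0$.

*Proof.* Let $\epsilon$ be small, with $1/\epsilon$ an integer, and take $\eta=\epsilon^4/9$. Constants in $O(\cdot)$ are absolute, and we assume that $N$ is large.

Averaging over $X$ shows that No instances exist only if $\delta\le2\eta$. Yes instances have $\Delta\le2\delta N$. We may therefore assume both inequalities. Put $R=\lceil\epsilon/\delta\rceil\ge2$, so that $\epsilon\le R\delta\le2\epsilon$.

*Construction.* The set of *hubs* is $\mathcal H=V(\Gamma)^R$. For a vertex $v$ of $\Gamma$, let $\mathcal H_v$ consist of the tuples that contain a neighbour of $v$. Its size $d$ does not depend on $v$, and $N\le d\le|\mathcal H|R\Delta/N$.

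For each $v$, create $J=|\mathcal H|/\epsilon$ *speakers*. Join each of them by positive edges to all of $\mathcal H_v$ and to $t=4/\epsilon$ leaves of its own. Write $v(j)$ for the vertex of speaker $j$. Set
$$k=\delta NJ,\qquad h_0=\frac{2+t}{2+t+2d},\qquad\beta=dh_0.$$
For large $N$ we have $|\mathcal H|\le\epsilon k$, $h_0\le\epsilon$, $(t+1)/d\le\epsilon$, and $\beta\ge1/\epsilon$.

A hub $\omega$ is adjacent to $n_\omega\ge J\Delta$ speakers, so
$$n_\omega h_0\ge\frac{\beta k}{R\delta|\mathcal H|}\ge\frac{2\beta k}{|\mathcal H|}.$$
Attach $\ell_\omega=\lfloor2(1+n_\omega h_0-\beta k/|\mathcal H|)\rfloor$ leaves to $\omega$ by negative edges. Then $2/\epsilon\le\ell_\omega=O(\epsilon n_\omega)$.

Give these leaves internal opinion $-\theta$, and give every other node $\theta$. Then $z^0=s$. The graph is connected and has polynomial size.

*A formula for the gain.* Let $h$ equal $0$ on hubs, $h_0$ on speakers, $(1+h_0)/2$ on leaves of speakers, and $1/2$ on leaves of hubs. Then $\mu=\mathbf 1-Mh$ vanishes outside the hubs. At a hub, $\mu_\omega=1+n_\omega h_0-\ell_\omega/2$ is within $1/2$ of $\beta k/|\mathcal H|$.

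Take any intervention with $\sum\alpha\le k$. Let $f$ be its equilibrium restricted to the hubs. Let $\bar f$ be the mean of $f$, and $f_v$ its mean on $\mathcal H_v$. The gain is $\mu^\top y+h^\top b$, and it has three parts.

- The hubs contribute $\beta k(\bar f-\theta)$, with error at most $|\mathcal H|$.
- By (2), the leaves contribute at most $4k$ in absolute value.
- By (2), speaker $j$ contributes $\alpha_j\beta(x_j-f_{v(j)}+O(\epsilon))$.

Therefore
$$\frac{\text{gain}}{\beta k}=\bar f-\theta+\frac1k\sum_j\alpha_j\big(x_j-f_{v(j)}\big)+O(\epsilon).\tag{10}$$

Let $\nu_v$ be the distribution of a uniform tuple after one random coordinate is replaced by a random neighbour of $v$. Every tuple of $\mathcal H_v$ has probability at least $N/(|\mathcal H|R\Delta)$ under $\nu_v$. By inclusion-exclusion,
$$\frac{dN}{|\mathcal H|R\Delta}\ge1-\frac{R\Delta}{2N}\ge1-2\epsilon.$$
So $\nu_v$ is within total variation distance $2\epsilon$ of the uniform distribution on $\mathcal H_v$, and
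$$|f_v-\mathbb E_{\nu_v}f|\le4\epsilon.\tag{11}$$

*Yes case.* Make every hub a leader, with target $-1$ if its tuple meets $X$ and target $+1$ otherwise. Then $\bar f\ge1-2R\delta\ge1-4\epsilon$. By (11), the average of $f_v$ over $v\in X$ is at most $-1+2\eta+4\epsilon$.

Make all but $|\mathcal H|$ of the $k$ speakers of $X$ leaders with target $+1$. This uses $k$ leaders in total. By (10), the gain is at least $\beta k(3-\theta-O(\epsilon))$.

*No case.* Take any intervention with $\sum\alpha\le k$. For a uniform tuple $\omega$, put
$$\varphi_i(u)=\mathbb E[f\mid\omega_i=u]-\bar f,\qquad\varphi=\frac1R\sum_{i=1}^R\varphi_i.$$
The functions $\varphi_i(\omega_i)$ are projections of $f$ onto mutually orthogonal subspaces. Hence $\sum_i\mathbb E\varphi_i^2\le1$, and by convexity $\mathbb E\varphi^2\le1/R\le\delta/\epsilon$. The set $U=\{u:|\varphi(u)|>\epsilon\}$ therefore has at most $\delta N/\epsilon^3$ vertices.

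The number $\mathbb E_{\nu_v}f-\bar f$ is the mean of $\varphi$ over the neighbours of $v$, and $|\varphi|\le2$. By (11),
$$f_v\ge\bar f-5\epsilon-2e(\{v\},U)/\Delta.$$

Let $X$ be any set of $\delta N$ vertices. Split $X$ into at most $3$ pieces, and $U$ into at most $3/\epsilon^3$ pieces, each of size at most $\delta N/2$. Any two pieces lie in a common set of size $\delta N$. Thus
$$e(X,U)\le9\epsilon^{-3}\eta\Delta\delta N=\epsilon\Delta\delta N.$$
The speakers of one vertex have total intensity at most $J$, and all speakers together have at most $\delta NJ$. Consequently $\sum_j\alpha_j\,e(\{v(j)\},U)/\Delta\le\epsilon k$. Since $1-\bar f\ge0$, equation (10) gives
$$\frac{\text{gain}}{\beta k}\le\bar f-\theta+(1-\bar f)+O(\epsilon)=1-\theta+O(\epsilon).$$

The Yes solution is integral, and the No bound covers fractional interventions. So both problems have a gap that tends to $\chi(\theta)$ as $\epsilon\to0$.

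*The bound on $\rho$.* We have $D_v\Omega_{vv}-1=\sum_wA_{vw}\Omega_{wv}$. If $v$ is a leaf, this is at most $\epsilon$ by Lemma II.1(c).

Suppose that $v$ is not a leaf. Every non-leaf $u$ has at least $2/\epsilon$ leaves $w$, each with $|\Omega_{wv}|=|\Omega_{uv}|/2$. By Lemma II.1(a), the non-leaf neighbours of $v$ therefore contribute at most $\epsilon$. The leaves of $v$ number $O(\epsilon D_v)$, and each contributes at most $1/D_v$. Hence $\rho\le1+O(\epsilon)$. ∎

### B. Hardness Without the Hypothesis

**Theorem V.2.** There is an absolute constant $c>0$ such that, for each fixed $\theta\in(1-c,1)$, it is NP-hard to approximate LeaderMax with $\|s\|_\infty\le\theta$ within $c/(1-\theta)$. For $\theta=1$, it is NP-hard to approximate it within $n^{1-\epsilon}$, for every $\epsilon>0$.

*Proof.* There is a constant $\delta>0$ with the following property [11]. Given a cubic graph $\Gamma$ on $N$ vertices and $j<N$, it is NP-hard to decide whether $\Gamma$ has a vertex cover of size $j$, or all its vertex covers have size at least $j+\delta N$. We assume that $N$ is large.

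*Construction.* Add a vertex $a$ adjacent to all vertices of $\Gamma$, and call these $N+1$ vertices the *core*. Replace each edge by $t$ parallel positive paths of length two. Attach $\ell$ leaves to $a$ by negative edges. Give the leaves internal opinion $-\theta$ and all other nodes $\theta$, so that $z^0=s$. Let $k=j+1$.

Put $q=t/(3+8t)\in[1/11,1/8]$ and $\beta=1+4t/3$. If all leaders are in the core, eliminating the other nodes gives
$$y_v=q\Big(y_a+\sum_{u\sim v}y_u\Big)\quad\text{for each non-leader }v\in V(\Gamma),$$
where $u\sim v$ denotes adjacency in $\Gamma$, and
$$\text{gain}=\beta\Big(\sum_{v\in V(\Gamma)}y_v-\tau y_a\Big),\qquad\tau=\frac{\ell/2-1-Nt/3}{\beta}.$$
Choose $\ell=O(tN)$ so that $\tau-q(N-j)\in[q^2\delta N/2,\ q^2\delta N]$.

*Yes case.* Fix a cover of size $j$ at $+1$, and fix $a$ at $-1$. Then $y_a\le-1$. We have $y_v\ge0$ on the cover, and $y_v\ge qy_a$ on the other vertices of $\Gamma$. The gain is at least $\beta q^2\delta N/2$.

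*No case.* Take any solution, with displacement $y$ and current $b$. Let $S$ consist of $a$ and the leaders in the core. Then $y=H_Sy+\Omega^Sb$. Leaders outside the core have $|b_v|\le6$, so by Lemma II.1(a) the second term contributes at most $6k$ to the gain.

On $V(\Gamma)$, write $H_Sy=\psi+y_a\varphi$, where $\varphi=H_Se_a$. The recurrence above has nonnegative coefficients with sum less than $1$. Hence $\psi\le1-\theta$ and $0\le\varphi\le1$.

A vertex outside $S$ with $i$ neighbours outside $S$ has $\varphi_v\ge q+iq^2$. At least $\delta N-1$ edges of $\Gamma$ are not covered by $S$. So, for large $N$,
$$N\ge\sum_{v\in V(\Gamma)}\varphi_v\ge q(N-j-1)+2q^2(\delta N-1)\ge\tau.$$
Since $y_a\le1-\theta$, the gain is at most $2\beta(1-\theta)N+6N$.

The ratio between the two cases is $\Omega\big(1/(1-\theta+1/t)\big)$. For $\theta<1$, take $t=\lceil1/(1-\theta)\rceil$. For $\theta=1$, take $t=N^{\lceil2/\epsilon\rceil}$ and use $n=O(tN)$. ∎

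## VI. Related Work

**Leader selection on unsigned graphs.** The greedy guarantee for the FJ model is due to [3], and our use of vertex cover in Theorem V.2 follows the NP-hardness proof there. Submodularity also underlies the results on choosing leaders [12] and on adding links to leaders [13] in related averaging models.

**Opinion optimization on signed graphs.** Changing internal opinions leads to a linear objective [1], [4], as does seeding the signed voter model [14]. The closest earlier problem is the expressed opinion problem of [4], in which each chosen node is held at its own internal opinion. That paper proves NP-hardness and gives a greedy heuristic. In our problems the planner also chooses the values, and our theorems do not cover their variant.

**Techniques.** Bounds like Lemma II.1(c) are known for unsigned forest matrices [15], and the signed forest matrix is studied in [16]. The trace identity behind Lemma III.1 is the one behind Foster's theorem on effective resistances. Lemma III.2 combines Maurey's sampling argument [17] with a leave-one-out identity resembling the Mecke formula [18]. Laplacian obstacle problems appear in the divisible sandpile [19] and in flow diffusion [20]. The use of vertex tuples in reductions from small-set expansion goes back to [5], [21].

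## VII. Conclusion

We studied leader selection in the signed FJ model with internal opinions bounded by $\theta<1$. A linear relaxation, solved through an obstacle problem, gives the factor $\chi(\theta)+1/(1+\theta)+\epsilon$ in almost-linear time. Under the Small-Set Expansion Hypothesis, every factor below $\chi(\theta)=(3-\theta)/(1-\theta)$ is NP-hard. The two bounds coincide for partial persuasion, and for ordinary leaders in the limit $\rho\to1$.

It remains open whether the term $1/(1+\theta)$ can be removed for ordinary leaders on all graphs. The running time relies on the flow algorithm of [8], and we have not run experiments. A practical implementation would need a simpler solver for the box-constrained problem (7).
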